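\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[round,authoryear]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}{\noindent{\bf Proof:\/}}{\hfill$\blacksquare$\vspace{.1in}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\title{\bf The Cost of Strong Individual Rationality\\ in Strategy-proof Job Matching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how much surplus a strategy-proof job-matching mechanism must give up to be {\sl strongly individually rational}, so that no firm gains by dismissing workers assigned to it. Firm utilities are assumed to satisfy weak substitutes, the condition under which the efficient VCG mechanism leaves no firm with a loss. We construct such markets, with $m$ firms and $n$ workers, in which no strategy-proof and strongly individually rational mechanism, and no lottery over such mechanisms, guarantees more than a fraction $O(m^{-1/3}+n^{-1/7})$ of the maximum surplus. This holds even if a firm can dismiss at most two workers, although dismissing one worker never pays under VCG. With only four firms, a bound of $O(n^{-1/4})$ holds for deterministic mechanisms with non-bossy losers. In the other direction, under weak substitutes some lottery always guarantees a fraction $\Omega(1/\min\{m\log n,\sqrt{n\log n}\})$.
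\end{abstract}

\section{Introduction}

In the job market of \citet{KC82}, firms hire sets of workers and pay them salaries. \citet{BM26} study this market when firm utilities are known and each worker privately knows her disutility of working at each firm. They prove two characterizations. The VCG mechanism is individually rational (IR) if and only if every firm's utility satisfies {\sl weak substitutes}: a set of workers is worth at least the sum of its members' marginal products. It is strongly individually rational (SIR), meaning that in addition no firm gains by dismissing some of its workers, if and only if every firm's utility is submodular.

Both results concern exactly efficient mechanisms. One may hope that the second extends to weak substitutes at a modest cost in surplus. The VCG salaries are then affordable, and it only remains to stop firms from trimming their workforce. We show that the cost can be almost all of the surplus. The following example shows the source of the loss.

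\begin{example}\label{ex:one}
{\rm There are two firms, $f$ and $g$, and two workers. Suppose that the workers must be employed together or not at all, and that neither can be paid more than 10. Write a type as a pair of disutilities, at $f$ and at $g$. Consider a strategy-proof mechanism that is individually rational for workers. Suppose that it places the workers at $f$ when both report $(9,11)$, and at $g$ when both report $(11,9)$.

Let the true types be $(0,8)$ for worker 1 and $(8,0)$ for worker 2. If worker 1 reports $(9,11)$, worker 2 must be employed, since she could get a positive payoff by making the same report. They can only be placed at $f$. Thus worker 1 can secure a payoff of 9, and by symmetry so can worker 2. But wherever they are placed, one of them gets at most 2. Hence the mechanism must give up on one of the two firms, even when both workers ask for it.}\hfill$\square$
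\end{example}

Weak substitutes appears to exclude such all-or-nothing groups, because it requires the loss of one worker to be cheap on average. We show that SIR brings them back. In our construction workers form teams of three. A firm with many complete teams loses little when a team loses one member, and much more when the {\sl same} team loses a second. Weak substitutes allows this, since two randomly chosen workers are rarely teammates. We then prove that, given the other reports, a strategy-proof mechanism can accommodate a team at no more than three firms.

This gives our main result, Theorem~\ref{th:main}. For all $m$ and $n$ there is a weak-substitutes market with $m$ firms and $n$ workers in which no strategy-proof SIR mechanism guarantees more than a fraction
\[
O\big(m^{-1/3}+n^{-1/7}\big)
\]
of the maximum surplus. The bound also covers lotteries over such mechanisms. It assumes nothing about anonymity, non-bossiness or computation, and it holds on average under a prior known to the designer. Moreover, it uses only dismissals of one or two workers. In the same market the VCG mechanism is efficient, IR, and immune to the dismissal of any one worker.

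Two further results concern the number of firms. Theorem~\ref{th:four} gives a bound of $O(n^{-1/4})$ with just four firms, for deterministic mechanisms in which a worker who remains unemployed cannot change the matching. Theorem~\ref{th:upper} shows that in every weak-substitutes market, a lottery over strategy-proof SIR mechanisms loses a factor of at most $O(\min\{m\log n,\sqrt{n\log n}\})$. For lotteries, the worst-case loss is therefore $n^{\Theta(1)}$ when the number of firms is unrestricted, and at most logarithmic when that number is fixed. We do not determine the exact exponent.

The closest earlier work is \citet{BM26}, whose necessity proof rules out full efficiency but does not measure the loss. \citet{DKMPVZ24} approximate the surplus for one buyer with a submodular utility who must not run a deficit. There VCG meets the constraints, and the difficulty is computational. \citet{Y26} determines the subsidy needed for efficient trade in buyer--seller networks. We discuss lower bounds from cost sharing in Section~\ref{se:di}.

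The reasoning in Example~\ref{ex:one} is not new. It is a version with money of the truncation argument of \citet{R82}, and its conclusion is in the spirit of \citet{R79}. Related conflicts limit strategy-proof coalition formation \citep{RA09}. Our contribution is to show that such a conflict survives when one team member may be left out, and to generate it from weak-substitutes utilities.

Section~\ref{se:mdl} contains the model. Section~\ref{se:imp} defines the mechanisms and constructs the markets used in the lower bounds. The three theorems are in Section~\ref{se:cost}, and Section~\ref{se:di} discusses their scope. Three technical lemmas are proved in the Appendix.

\section{The model}\label{se:mdl}

There is a set $F$ of $m$ firms and a set $W$ of $n$ workers. Firm $f$ has a publicly known, weakly increasing utility $u_f:2^W\to\mathbb R_+$ with $u_f(\emptyset)=0$. The type of worker $w$ is her vector of disutilities $d_w=(d_w(f))_{f\in F}$, which she alone knows. As in \citet{BM26}, types lie in a domain ${\cal D}\subseteq\mathbb R^m_+$ that contains $[0,\overline u]^m$, where $\overline u=\max_f u_f(W)$.

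A {\bf matching} $\mu$ gives the firms pairwise disjoint sets of workers $\mu(f)$. Its {\bf surplus} is $\sum_f s_f(\mu(f))$, where
\[
s_f(S):=u_f(S)-\sum_{w\in S}d_w(f).
\]
For $Q\subseteq W$, let $V_f(Q):=\max_{S\subseteq Q}s_f(S)$, and let $V(Q)$ be the largest surplus of a matching that employs only workers in $Q$. The {\bf maximum surplus} is $V(W)$. We suppress the dependence of these quantities on the type profile.

For a set function $v$ and $T\subseteq S$, write $\partial_T[v(S)]:=v(S)-v(S\setminus T)$. We abbreviate $\{w\}$ to $w$. The function $v$ satisfies {\bf weak substitutes} if
\[
\sum_{w\in S}\partial_w[v(S)]\le v(S)\qquad\forall~S.
\]
A {\bf weak-substitutes market} is one in which every $u_f$ satisfies this condition.

\section{Approximately Efficient Implementation}\label{se:imp}

A {\bf mechanism} maps each profile of reports to a matching $\mu$ and salaries $p_w\ge0$. A worker employed at $f$ has payoff $p_w-d_w(f)$. An unemployed worker is not paid and has payoff zero. The mechanism is {\bf strategy-proof} if truthful reporting maximizes each worker's payoff whatever the others report.

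A mechanism is {\bf $\ell$-SIR} if, at every profile and for every firm $f$,
\begin{align}
p_w&\ge d_w(f) &&\forall~w\in\mu(f),\label{eq:wir}\\
\sum_{w\in T}p_w&\le\partial_T[u_f(\mu(f))] &&\forall~T\subseteq\mu(f)\text{ with }|T|\le\ell.\label{eq:sir}
\end{align}
It is {\bf SIR} if this holds for every $\ell$. The case $T=\mu(f)$ of (\ref{eq:sir}) is individual rationality for the firm, so this is the notion of \citet{BM26}.

The VCG mechanism chooses an efficient matching and pays $d_w(f)+V(W)-V(W\setminus w)$ to each $w\in\mu(f)$. It is 1-SIR for arbitrary utilities, because dropping $w$ from the efficient matching shows that $V(W)-V(W\setminus w)\le\partial_w[s_f(\mu(f))]$.

A {\bf randomized mechanism} is a lottery over mechanisms, drawn independently of the reports. We call it strategy-proof, SIR or $\ell$-SIR if every mechanism in the lottery is. The first of these is often called universal strategy-proofness. A randomized mechanism {\bf guarantees} the fraction $\alpha$ if its expected surplus is at least $\alpha V(W)$ at every profile.

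\subsection{Team markets}

Fix an integer $k\ge72$. In a {\bf team market} every worker is a {\bf supervisor} or a {\bf specialist}. There are at least $28k^4$ supervisors, and the specialists are partitioned into {\bf teams} of three. All firms have the same utility $u$, which we now define.

A team is {\bf complete} in a set $S$ if $S$ contains all three members. If $S$ contains exactly one or two members of a team, these members form a {\bf fragment} of $S$. For a set $H$ of specialists, let $x$ be the number of complete teams in $H$, and $y$ the number of fragments of size two. Put
\[
\rho(x):=\sqrt{x+k^2},\qquad \varphi(x):=150\,\big(k^2(x+1000k)\big)^{1/3},
\]
\[
\delta(H):=\begin{cases}1&\text{if $H$ has a fragment of size one,}\\ \min\{1,\ y/\rho(x)\}&\text{otherwise.}\end{cases}
\]
The output of $H$ under full supervision is
\begin{equation}\label{eq:U}
U(H):=9|H|+220k+\varphi(x)-144\rho(x)-8\delta(H).
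\end{equation}
The functions $\rho$ and $\varphi$ are increasing and concave, with $\rho(0)=k$, $\varphi(0)=1500k$ and $\varphi'(0)=1/2$. Thus $U(\emptyset)=1576k$.

In words, each specialist produces 9, complete teams earn the premium $\varphi$, and fragments incur the penalty $8\delta$. A lone team member triggers the whole penalty, while a pair triggers only a small part of it. The remaining terms create the slack needed for weak substitutes.

For $t\ge0$ and $z>0$, let $G(t,z):=2t-t^2/z$ if $t\le z$, and $G(t,z):=z$ if $t\ge z$. If $S$ consists of $a$ supervisors and a set $H$ of specialists, define
\begin{equation}\label{eq:u}
u(S):=\begin{cases}0&\text{if }a=0,\\ 6+G(a-1,U(H))&\text{if }a\ge1.\end{cases}
\end{equation}
Supervisors are needed because, under weak substitutes, some workers must be valuable on their own (see Lemma~\ref{lm:thin}). We do not want specialists to be. The supervisors together are worth $6+1576k$, so $\cal D$ contains $[0,17]^m$. We use no types outside this cube.

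The next lemma, proved in the Appendix, collects the properties of $u$.

\begin{lemma}\label{lm:u}
The function $u$ is weakly increasing and satisfies weak substitutes. For every $S\subseteq W$:
\begin{enumerate}
\item[(i)] if $w$ belongs to a team that is complete in $S$, then $\partial_w[u(S)]\le10$;
\item[(ii)] if $T$ is a fragment of $S$, then $\partial_T[u(S)]\le9|T|$;
\item[(iii)] if $\{w\}$ is the only fragment of $S$, then $\partial_w[u(S)]\le1$.
\end{enumerate}
\end{lemma}

Call a specialist's type {\bf regular} if her disutility exceeds 9 at every firm.

\begin{lemma}\label{lm:frag}
Consider a 2-SIR mechanism in a team market.
\begin{enumerate}
\item[(i)] A team whose members all have regular types is either complete at one firm or entirely unemployed.
\item[(ii)] Suppose that all specialists outside a team $\tau$ have regular types, and that the members of $\tau$ have disutilities of at least 2 at every firm. Then no firm employs exactly one member of $\tau$.
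\end{enumerate}
\end{lemma}

\begin{proof}
(i) A fragment $T$ of such a team would be paid more than $9|T|$ by (\ref{eq:wir}). This contradicts (\ref{eq:sir}) and Lemma~\ref{lm:u}(ii).

(ii) By (i), a lone member of $\tau$ would be the only fragment at her firm. By Lemma~\ref{lm:u}(iii) her salary would be at most 1, contradicting (\ref{eq:wir}).
\end{proof}

\section{The Cost of Strong Individual Rationality}\label{se:cost}

Let $\eps:=1/k^2$. Let $N_f$ be the regular type with disutility $9+\eps$ at firm $f$ and 17 at every other firm. Fix a mechanism, a team, and the reports of all workers outside the team. Say that $f$ is {\bf open} to the team if, when all three members report $N_f$, they are all employed at $f$.

In a 2-SIR mechanism, a team that reports $N_f$ is entirely unemployed unless $f$ is open to it. This follows from Lemma~\ref{lm:frag}(i), since members of a complete team are paid at most 10. The next lemma is the counterpart of Example~\ref{ex:one}.

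\begin{lemma}\label{lm:three}
Consider a strategy-proof 2-SIR mechanism in a team market. Fix a team and the reports of all other workers, with regular types for all other specialists. Then at most three firms are open to the team.
\end{lemma}

\begin{proof}
Call the members 1, 2 and 3. A member's {\sl bonus} is her salary minus 9. Her {\sl value} for a firm is 9 minus her disutility there. If she is employed, her payoff is her bonus plus her value, and it is non-negative.

We describe a type by listing values at some firms, with the convention that the value at every unlisted firm is $-8$. Thus $N_f=\langle f\!:\!-\eps\rangle$. All listed values below lie in $[-\eps,7]$, so Lemma~\ref{lm:frag}(ii) applies. Together with Lemma~\ref{lm:u} and (\ref{eq:sir}), it leaves three possibilities at each profile.
\begin{enumerate}
\item[(a)] No member is employed.
\item[(b)] Exactly two members are employed, at the same firm. Their bonuses sum to at most 0, so their values for that firm sum to at least 0.
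\item[(c)] All three are employed at the same firm. Each bonus is at most 1, so each value for that firm is at least $-1$.
\end{enumerate}
In particular, no member works at a firm she does not list. So a member can be employed only at a firm listed both by her and by a teammate. Also, if all three values for that firm are negative, then (c) holds.

Let $e:=\eps/2$. For distinct firms $f$ and $g$, define the types
\[
A_{fg}=A_{gf}:=\langle f\!:\!-e,\ g\!:\!-e\rangle,\qquad B_{fg}:=\langle f\!:\!-e,\ g\!:\!3\rangle .
\]

\noindent{\sc Step 1.} Let $f$ be open and $g\ne f$. At $(N_f,N_f,N_f)$, member 1 works at $f$ with a bonus of at least $\eps$. At $(A_{fg},N_f,N_f)$ she could get a payoff of at least $e>0$ by reporting $N_f$, so she is employed. The firm must be $f$, and all values for $f$ are negative. Hence all three work at $f$, and member 2 has a bonus of at least $\eps$.

At $(A_{fg},B_{fg},N_f)$, member 2 could therefore get a positive payoff by reporting $N_f$. So she is employed. Either all three work at $f$, or members 1 and 2 work at $g$. In the second case we write $f\to_2g$.

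Exchanging the roles of members 2 and 3, at $(A_{fg},N_f,B_{fg})$ either all three work at $f$, or members 1 and 3 work at $g$. In the second case we write $f\to_3g$.

\medskip\noindent{\sc Step 2.} {\sl If $f\neq g$ are both open, then $f\to_2g$ or $g\to_3f$.}

Suppose neither holds. Then all three members work at $f$ at $(A_{fg},B_{fg},N_f)$, and all three work at $g$ at $(A_{fg},N_g,B_{gf})$. Consider the profile $(A_{fg},B_{fg},B_{gf})$. By reporting $N_f$, member 3 gets a job at $f$ with a bonus of at least $\eps$. Her value for $f$ is 3, so her truthful payoff exceeds 3. Member 2 can report $N_g$, so her truthful payoff also exceeds 3. The team's total payoff thus exceeds 6.

However, at each of $f$ and $g$ only one member has a positive value, and that value is 3. The bonuses sum to at most 3. So the total payoff is at most 6, a contradiction.

\medskip\noindent{\sc Step 3.} {\sl For each open $f$ and each $i\in\{2,3\}$, there is at most one $g$ with $f\to_ig$.}

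It suffices to treat $i=2$. Suppose that $f\to_2g$ and $f\to_2h$ with $g\ne h$. Fix member 3's report at $N_f$ and omit it from the notation. Let
\[
X:=\langle g\!:\!0,\ h\!:\!7\rangle,\qquad Y:=\langle g\!:\!7,\ h\!:\!4\rangle .
\]
At $(A_{fg},B_{fg})$, member 1 works at $g$ with a bonus of at least $e$. So at $(X,B_{fg})$ she can secure a positive payoff, and she is employed. The only firm listed by her and by a teammate is $g$. Hence
\begin{equation}\label{eq:dev2}
\text{at $(X,B_{fg})$, member 2 works at $g$ with a bonus of at least $-3$.}
\end{equation}
At $(A_{fh},B_{fh})$, member 2 works at $h$ with a bonus of at least $-3$. So at $(A_{fh},Y)$ she can secure a payoff of 1, and she is employed. The only firm listed by her and by a teammate is $h$. Hence
\begin{equation}\label{eq:dev1}
\text{at $(A_{fh},Y)$, member 1 works at $h$ with a bonus of at least $e$.}
\end{equation}
Now consider $(X,Y)$. By (\ref{eq:dev1}), member 1 has a payoff of at least $7+e$. By (\ref{eq:dev2}), member 2 has a payoff of at least 4. They are therefore employed at $g$ or at $h$, and case (b) applies. Their payoffs sum to at most 7 at $g$ and at most 11 at $h$, a contradiction.

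\medskip\noindent{\sc Step 4.} Let $K$ be the number of open firms. By Step 2, each of the $K(K-1)$ ordered pairs $(f,g)$ of distinct open firms satisfies $f\to_2g$ or $g\to_3f$. By Step 3, each alternative holds for at most $K$ pairs. Thus $K(K-1)\le2K$, and $K\le3$.
\end{proof}

The set of open firms may depend in any way on the reports of the other workers. This does not help the mechanism if teams draw their preferred firms independently.

\begin{theorem}\label{th:main}
For every integer $k\ge72$, there is a weak-substitutes market with $k^3$ identical firms and $34k^7$ workers, and a distribution of type profiles, such that every strategy-proof 2-SIR randomized mechanism has expected surplus at most
\[
\frac{790}{k}\;\E[V(W)].
\]
For all $m$ and $n$, there is a weak-substitutes market with $m$ firms and $n$ workers in which no such mechanism guarantees more than $O(m^{-1/3}+n^{-1/7})$.
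\end{theorem}

\begin{proof}
Take the team market with $k^3$ firms, $2k^7$ teams and $28k^7$ supervisors. Supervisors have zero disutility at every firm. Each team independently draws a uniformly random {\sl home firm} $f$, and its three members have type $N_f$.

\medskip\noindent{\sc Surplus of the mechanism.} By linearity of expectation, it suffices to consider a deterministic mechanism. By Lemma~\ref{lm:frag}(i), no firm employs a fragment. If $H$ consists of $x$ complete teams, then
\begin{equation}\label{eq:Ubound}
U(H)\le 27x+1576k+x/2,
\end{equation}
because $\varphi'\le1/2$ and $\rho$ is increasing. The disutility of these teams is at least $27x$, and $G(t,z)\le z$. So a firm with $x$ complete teams and no fragment generates a surplus of at most
\begin{equation}\label{eq:alg}
6+1576k+x/2 .
\end{equation}
Condition on the home firms of all teams but one. By Lemma~\ref{lm:three}, the remaining team is employed with probability at most $3/k^3$. The expected number of employed teams is therefore at most $6k^4$. Summing (\ref{eq:alg}) over firms, the expected surplus is at most
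\[
k^3(6+1576k)+3k^4\le1580k^4 .
\]

\noindent{\sc Maximum surplus.} Suppose that $f$ is the home of at least $k^4$ teams. Let $H$ consist of $k^4$ of them, and let $S$ consist of $H$ and $28k^4$ supervisors. By (\ref{eq:Ubound}), $U(H)\le28k^4-1$, so $u(S)=6+U(H)$. Since $\varphi(k^4)\ge150k^2$ and $\rho(k^4)\le k^2+k$,
\begin{equation}\label{eq:opt}
s_f(S)\ge220k+150k^2-144(k^2+k)-3\eps k^4\ge3k^2 .
\end{equation}
There are enough supervisors to do this at all such firms at once. The number of teams with home $f$ is binomial with mean $2k^4$. By Chebyshev's inequality, it is below $k^4$ with probability at most $2/k^4\le1/3$. Hence $\E[V(W)]\ge\frac23k^3\cdot3k^2=2k^5$. This proves the first claim.

\medskip\noindent{\sc Other market sizes.} Given $m$ and $n$, let $k:=\lfloor\min\{m^{1/3},(n/34)^{1/7}\}\rfloor$. If $k<72$, the second claim holds trivially with a suitable constant. Otherwise, add supervisors to the market above until there are $n$ workers. This affects neither estimate. Then add firms with zero utility until there are $m$ firms, and fix every worker's disutility at these firms at 17. By (\ref{eq:wir}) and (\ref{eq:sir}), the added firms employ no one. So any strategy-proof 2-SIR mechanism restricts to one for the team market, and no lottery over such mechanisms guarantees more than $790/k$.
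\end{proof}

The proof uses many firms to make a team's home hard to guess. Four firms suffice for deterministic mechanisms that satisfy a weak form of the non-bossiness of \citet{SS81}. A mechanism has {\bf non-bossy losers} if, whenever one worker changes her report and is unemployed both before and after, the matching is unchanged. For instance, this holds if the matching maximizes a fixed function of the matching minus a fixed weighted sum of disutilities, with ties broken in a fixed order.

\begin{theorem}\label{th:four}
For every integer $k\ge72$, there is a weak-substitutes market with four identical firms and $n=40k^4$ workers in which no deterministic, strategy-proof 2-SIR mechanism with non-bossy losers guarantees more than $2200/k=O(n^{-1/4})$.
\end{theorem}

\begin{proof}
Take the team market with four firms, $4k^4$ teams and $28k^4$ supervisors. Supervisors have zero disutility. Start from the profile at which every specialist has disutility 17 at every firm. By Lemma~\ref{lm:frag}(i) and Lemma~\ref{lm:u}(i), no specialist is employed.

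Go through the teams in turn. By Lemma~\ref{lm:three}, at the current reports of the others, some firm $f$ is not open to the current team. Change its members' reports to $N_f$, one at a time. After each of the first two changes, the third member still has disutility 17 everywhere, so the whole team is unemployed. After the third change it is unemployed because $f$ is not open. Since losers are non-bossy, the matching never changes.

At the final profile no specialist is employed, so by (\ref{eq:alg}) the surplus is at most $4(6+1576k)\le6600k$. But for some $f$, at least $k^4$ teams report $N_f$. By (\ref{eq:opt}), $V(W)\ge3k^2$.
\end{proof}

We now show that Theorem~\ref{th:main} needs a number of firms that grows polynomially with $n$, and that its exponent $1/7$ cannot be raised above $1/2$. We use two lemmas, proved in the Appendix. The first is a familiar property of fractionally subadditive functions \citep{F09}, and it needs only weak substitutes.

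\begin{lemma}\label{lm:thin}
Let $v$ satisfy weak substitutes, with $v(\emptyset)=0$. Let $Q$ contain each worker independently with probability $1/2$. Then, for every $S$, we have $v(S)\le\sum_{w\in S}v(w)$ and $\E[v(S\cap Q)]\ge v(S)/2$.
\end{lemma}

For a firm $f$, a set $Q\subseteq W$ and $\lambda\ge0$, let
\[
L(\lambda):=\max_{S\subseteq Q}\big[s_f(S)-\lambda|S|\big],
\]
and let $S_\lambda$ be the first maximizer in a fixed order on sets.

\begin{lemma}\label{lm:one}
Fix $f$, $Q$ and $\lambda\ge0$, and suppose that $u_f$ satisfies weak substitutes. There is a strategy-proof SIR mechanism that employs only workers in $Q$ and whose surplus is at least $\lambda|S_\lambda|$ at every profile.
\end{lemma}

The mechanism below chooses $f$ and $\lambda$ from a sample of the workers. It combines known devices: random sampling \citep{GHKSW06}, prices computed from a matching of the sample \citep{KP09}, and a price drawn on a logarithmic scale \citep{BBM08}.

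\begin{theorem}\label{th:upper}
In every weak-substitutes market with $n\ge2$, some strategy-proof SIR randomized mechanism guarantees
\[
\frac{1}{32\,\min\{m\ln n,\ \sqrt{n\ln n}\}} .
\]
\end{theorem}

\begin{proof}
For $P\subseteq W$, let $M(P)$ be the largest surplus of a matching that employs only workers in $P$ and gives each firm at most one worker. Let $M_{-f}(P)$ be the same quantity with firm $f$ removed, and write $M:=M(W)$. We run each of the following branches with probability $1/2$.

\medskip\noindent{\sc First branch.} Choose a one-to-one matching with surplus $M$, and pay $d_w(f)+M-M(W\setminus w)$ to the worker $w$ at $f$. This is a VCG mechanism, so it is strategy-proof and satisfies (\ref{eq:wir}). Since $M-M(W\setminus w)\le s_f(w)$, the salary is at most $u_f(w)$. Hence it is SIR.

\medskip\noindent{\sc Second branch.} Put each worker in a sample $P$ independently with probability $1/2$, and let $Q:=W\setminus P$. From the reports in $P$, compute
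\[
r_f:=M(P)-M_{-f}(P),\qquad r:=\sum_f r_f .
\]
If $r=0$, employ no one, and set $\pi_f:=1/m$ for the analysis. Otherwise, choose firm $f$ with probability $\pi_f:=\frac1{2m}+\frac{r_f}{2r}$, draw $\lambda$ from $[r/n,r]$ with density $1/(\lambda\ln n)$, and apply Lemma~\ref{lm:one}.

The sample, and two uniform random numbers that determine $f$ and $\lambda/r$, can be drawn in advance. Workers in $P$ are never employed, and workers in $Q$ influence neither $f$ nor $\lambda$. So every realization is strategy-proof and SIR. Let $M'$ be the expected surplus of this branch.

\medskip\noindent{\sc The sample prices.} For $w\in Q$, let $\sigma_w:=M(P\cup w)-M(P)\ge0$, and let $\sigma:=\sum_{w\in Q}\sigma_w$. Since $M(P\cup w)\ge s_f(w)+M_{-f}(P)$, we have $s_f(w)\le r_f+\sigma_w$. Subtracting an additive function preserves weak substitutes, so Lemma~\ref{lm:thin} applies to $s_f$. It gives
\begin{equation}\label{eq:dual}
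s_f(S)\le r_f|S|+\sum_{w\in S}\sigma_w\qquad\forall~f\in F,\ S\subseteq Q .
\end{equation}
Removing a firm or a worker lowers $M(P)$ by at most the surplus of its pair in a fixed optimal matching. Hence $r\le M$ and $\sum_{w\in P}\partial_w[M(P)]\le M$. Given the rest of the sample, each worker is equally likely to be in $P$ or in $Q$. Therefore
\[
\E[\sigma]=\E\Big[\sum_{w\in P}\partial_w[M(P)]\Big]\le M .
\]

\noindent{\sc Surplus.} The function $L$ is continuous and piecewise linear, with slope $-|S_\lambda|$ except at finitely many points. Given $P$ and $f$, with $r>0$, the expected surplus of the second branch is thus at least
\[
\frac1{\ln n}\int_{r/n}^{r}|S_\lambda|\,d\lambda=\frac{L(r/n)-L(r)}{\ln n}\ge\frac{V_f(Q)-r-\sigma}{\ln n}.
\]
Here we used $L(r/n)\ge V_f(Q)-r$, and $L(r)\le\sigma$, which follows from (\ref{eq:dual}). If $r=0$, the last expression is at most zero by (\ref{eq:dual}), so it is again a lower bound. Let $\Gamma:=\sum_f\pi_fV_f(Q)$. Taking expectations,
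\begin{equation}\label{eq:Gamma}
\E[\Gamma]\le M'\ln n+2M\le3(M+M')\ln n .
\end{equation}

We bound $V(Q)$ in two ways. Since $\pi_f\ge1/(2m)$, we have $V(Q)\le2m\Gamma$. Next, let $\theta:=\sqrt{(\ln n)/n}$. Firms with $r_f>\theta r$ have $\pi_f\ge\theta/2$, so they contribute at most $2\Gamma/\theta$ to $V(Q)$. By (\ref{eq:dual}), the other firms contribute at most $\theta nr+\sigma$. With (\ref{eq:Gamma}), these two bounds give
\[
\E[V(Q)]\le(M+M')\,\min\{6m\ln n,\ 8\sqrt{n\ln n}\}.
\]
Finally, applying Lemma~\ref{lm:thin} to each firm's set in an efficient matching gives $V(W)\le2\,\E[V(Q)]$. The expected surplus of the mechanism is $(M+M')/2$, and the theorem follows.
\end{proof}

\section{Discussion}\label{se:di}

\subsection{Scope of the bounds}

Theorems~\ref{th:main} and~\ref{th:upper} place the worst-case loss under weak substitutes, over all numbers of firms, between $\Omega(n^{1/7})$ and $O(\sqrt{n\log n})$. Closing this gap is an open problem. We have not optimized the constants, and the lower bounds have force only in very large markets.

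The utility (\ref{eq:u}) is not subadditive, since specialists are worthless without supervisors. Thus Theorem~\ref{th:main} concerns the domain on which VCG is IR, and it leaves room for better guarantees on smaller domains, such as fractionally subadditive utilities.

Lemma~\ref{lm:three} is applied to each realization of a lottery. Our lower bound therefore does not cover mechanisms that are truthful only in expectation, or only in the Bayesian sense. The lemma also uses types outside the support of the prior in Theorem~\ref{th:main}. As in the necessity results of \citet{BM26}, the richness of $\cal D$ matters.

\subsection{Relationship to cost sharing}

A firm that must not make a loss resembles a provider that must recover its cost from users. \citet{FKSS03} show that strategy-proofness and budget balance can rule out any positive guarantee on surplus. That result rests on a market in which VCG runs a deficit. Under weak substitutes there is no deficit, and the loss in Theorem~\ref{th:main} comes from the constraints on pairs of workers.

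For the weaker objective of social cost, \citet{DMRS18} prove a logarithmic lower bound for an excludable public good, where types are one-dimensional. \citet{DO17} study cost sharing with multi-dimensional types, and note that this was the only impossibility then known for unrestricted mechanisms in their model. Our objective and constraints differ from theirs, so our results do not answer their open questions. In job matching, however, the dimension of types is decisive. With one firm, types are one-dimensional and Theorem~\ref{th:upper} limits the loss to $O(\log n)$. With many firms, workers can misreport where they want to work, and the loss becomes polynomial.

\appendix

\section{Missing proofs}

\noindent{\bf Proof of Lemma~\ref{lm:u}:} We first study $U$, and then pass to $u$.

\medskip\noindent{\sc Marginal products under $U$.} Let $w$ belong to a complete team in $H$. We claim that
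\begin{equation}\label{eq:delta}
\delta(H\setminus w)-\delta(H)\le\frac{2}{\rho(x-1)} .
\end{equation}
This is clear if $\delta(H)=1$. Otherwise $H$ has no fragment of size one, and $y<\rho(x)$. Then $H\setminus w$ has $x-1$ complete teams, $y+1$ fragments of size two, and none of size one. The left side of (\ref{eq:delta}) is at most
\[
\frac{y+1}{\rho(x-1)}-\frac{y}{\rho(x)}=\frac1{\rho(x-1)}\Big[1+\frac{y}{\rho(x)}\big(\rho(x)-\rho(x-1)\big)\Big].
\]
The claim follows because $\rho(x)-\rho(x-1)\le1/(2k)$.

Removing one specialist lowers $\varphi$ by an amount in $[0,1/2]$, lowers $144\rho$ by an amount in $[0,72/k]\subseteq[0,1]$, and changes $8\delta$ by at most 8. Hence
\begin{equation}\label{eq:lip}
0\le\partial_w[U(H)]\le18\qquad\forall~w\in H .
\end{equation}
In particular, $U$ is weakly increasing and $U\ge1576k$.

If $w$ is in a complete team, (\ref{eq:delta}) gives $\partial_w[U(H)]\le9+\frac12+\frac{16}k\le10$. Removing a fragment $T$ leaves $x$ unchanged and does not raise $\delta$, so $\partial_T[U(H)]\le9|T|$. If $\{w\}$ is the only fragment, removing it lowers $\delta$ from 1 to 0, so $\partial_w[U(H)]=1$. Thus (i)--(iii) hold with $U$ in place of $u$.

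\medskip\noindent{\sc Slack in $U$.} Fix $H$. For a set function $v$, let ${\cal E}[v]:=\sum_{w\in H}\partial_w[v(H)]-v(H)$. This is linear in $v$, so we bound it for each term of (\ref{eq:U}). The term $9|H|$ contributes 0, and the constant contributes $-220k$. Exactly $3x$ members of $H$ lower $x$ when removed. Below, $\rho$ stands for $\rho(x)$, and terms with a factor $x$ vanish if $x=0$.

By concavity of $\varphi$,
\[
3x\big(\varphi(x)-\varphi(x-1)\big)\le3x\varphi'(x-1)=\frac{x\,\varphi(x-1)}{x-1+1000k}\le\varphi(x),
\]
so ${\cal E}[\varphi]\le0$. By concavity of $\rho$,
\[
{\cal E}[-\rho]=\rho-3x\big(\rho(x)-\rho(x-1)\big)\le\rho-\frac{3x}{2\rho}=-\frac\rho2+\frac{3k^2}{2\rho}\le-\frac\rho2+\frac{3k}2 .
\]
Finally, ${\cal E}[-\delta]=\delta(H)+\sum_{w\in H}[\delta(H\setminus w)-\delta(H)]$. If $\delta(H)=1$, this is at most 1. Otherwise $H$ consists of $3x$ members of complete teams and $2y<2\rho$ members of pairs. By (\ref{eq:delta}) and $x\le\rho(x-1)^2$, the former add at most $6x/\rho(x-1)\le6\rho$ to the sum. The latter add at most 1 each. In both cases ${\cal E}[-\delta]\le9\rho$. Therefore
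\begin{equation}\label{eq:slack}
{\cal E}[U]\le-220k+144\Big(-\frac\rho2+\frac{3k}2\Big)+72\rho=-4k\le-36 .
\end{equation}

\noindent{\sc From $U$ to $u$.} The function $G$ is continuously differentiable, with partial derivatives
\[
G_1(t,z)=2\max\{0,\,1-t/z\},\qquad G_2(t,z)=\min\{1,\,t^2/z^2\}.
\]
So $G$ is weakly increasing and concave in each argument, $G(0,z)=0$, and $G=tG_1+zG_2$. It follows that $u$ is weakly increasing. Since $G_2\le1$ and $U$ is weakly increasing, $\partial_T[u(S)]\le\partial_T[U(H)]$ for every $T\subseteq H$. This proves (i)--(iii).

It remains to check weak substitutes at a set $S$ with $a$ supervisors. If $a=0$, then $u(S)$ and all marginal products are zero. If $a=1$, then $u(S)=6$, the supervisor's marginal product is 6, and all others are zero.

Let $a\ge2$, $t:=a-1$ and $z:=U(H)$. By concavity, the supervisors' marginal products sum to at most $(t+1)G_1(t-1,z)$. This is zero if $t-1\ge z$. Otherwise $t\le2z$, and we use $G_1\le2$ and $G_1(t-1,z)\le G_1(t,z)+2/z$. In both cases
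\begin{equation}\label{eq:sup}
\sum_{w\in S\setminus H}\partial_w[u(S)]\le t\,G_1(t,z)+6 .
\end{equation}
For $w\in H$, concavity and (\ref{eq:lip}) give
\[
\partial_w[u(S)]\le\partial_w[U(H)]\;G_2(t,z-18)\le\partial_w[U(H)]\;G_2(t,z)\,\frac{z^2}{(z-18)^2}.
\]
By (\ref{eq:slack}), $\sum_{w\in H}\partial_w[U(H)]\le z-36$. Since $z(z-36)\le(z-18)^2$,
\begin{equation}\label{eq:spec}
\sum_{w\in H}\partial_w[u(S)]\le z\,G_2(t,z).
\end{equation}
Adding (\ref{eq:sup}) and (\ref{eq:spec}) gives $\sum_{w\in S}\partial_w[u(S)]\le6+G(t,z)=u(S)$.
\hfill$\blacksquare$

\bigskip
\noindent{\bf Proof of Lemma~\ref{lm:thin}:} We may assume $S\ne\emptyset$. Let $\overline v_j$ be the average of $v$ over the subsets of $S$ of size $j$. Weak substitutes says that $(|T|-1)v(T)\le\sum_{w\in T}v(T\setminus w)$. Averaging over the subsets $T$ of size $j$ gives $(j-1)\overline v_j\le j\,\overline v_{j-1}$. So $\overline v_j/j$ is weakly decreasing for $j\ge1$. Hence $v(S)\le|S|\,\overline v_1$, which is the first claim. Also $\overline v_j\ge j\,v(S)/|S|$ for all $j$. The second claim follows by conditioning on $|S\cap Q|$.
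\hfill$\blacksquare$

\bigskip
\noindent{\bf Proof of Lemma~\ref{lm:one}:} We compose a VCG-type selection with a second stage that sees only the selected set. Compositions of this kind appear in \citet{AH06}.

Let $S:=S_\lambda$, and for $w\in S$ let $q_w:=\partial_w[u_f(S)]-\lambda$. Let $T(S)$ be the first maximizer of $u_f(T)-\sum_{w\in T}q_w$ over $T\subseteq S$. It depends on the reports only through $S$. Firm $f$ employs $T(S)$, and the other firms employ no one.

To define salaries, fix $w\in Q$ and the reports of the others. Let $S^+$ be the first maximizer of $s_f(\cdot)-\lambda|\cdot|$ among the subsets of $Q$ that contain $w$, and $S^-$ the first among those that do not. Neither depends on $d_w$, and $S_\lambda$ is one of them. Let $p_w\in\mathbb R$ be the value of $d_w(f)$ at which they tie. Then $S_\lambda=S^+$ if $d_w(f)<p_w$, and $S_\lambda=S^-$ if $d_w(f)>p_w$. Pay $p_w$ to $w$ if she is employed.

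If $w\notin T(S^+)$, she is unemployed whatever she reports. Otherwise she faces a take-it-or-leave-it salary $p_w$. So the mechanism is strategy-proof and satisfies (\ref{eq:wir}). Moreover, $S^-$ is at least as good as $S^+\setminus w$, so $p_w\le\partial_w[u_f(S^+)]-\lambda$. Thus every employed worker has $d_w(f)\le p_w\le q_w$.

Write $T:=T(S)$. For every $R\subseteq T$, the choice of $T$ gives
\[
\sum_{w\in R}p_w\le\sum_{w\in R}q_w\le\partial_R[u_f(T)].
\]
So the mechanism is SIR. Its surplus is
\[
s_f(T)\ge u_f(T)-\sum_{w\in T}q_w\ge u_f(S)-\sum_{w\in S}q_w\ge\lambda|S|,
\]
where the last step uses weak substitutes.
\hfill$\blacksquare$

\end{document}
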